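# When Must the Lower-Level Model Be Sent? The Bit Complexity of Federated Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel algorithms exchange $q$-dimensional lower-level vectors in every round, although they only have to output a $p$-dimensional upper-level point. We determine how many bits are needed to reach $\|\nabla\Phi(x)\|\le\epsilon$ when $q$ is much larger than $p$. The upper level is nonconvex and the lower level is strongly convex. A fixed number of clients have unlimited local computation and shared randomness, and their gradient dissimilarity is not assumed bounded.

Under smoothness of finite order $s\ge2$, the complexity is $\Theta(q\epsilon^{-s/(s-1)})$ bits, provided $p$ is at least polynomial and $q/p$ at least quasi-polynomial in $1/\epsilon$. This is $\Theta(q\epsilon^{-3/2})$ under the smoothness commonly assumed for single-loop methods.

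For infinitely smooth losses with derivative bounds $M_j$, where $M_j/j!$ is log-convex, we prove a dichotomy. If $\sum_jM_j/M_{j+1}<\infty$, then $\Omega(q/\epsilon)$ bits are needed for small $\epsilon$ and large $p,q$. If the sum diverges, every fixed accuracy is reached with $O(q(p/q)^{1/k})$ bits for some finite $k$. For $p=o(q)$, this is less than the cost of sending the lower-level model once. The threshold is the Denjoy–Carleman criterion for quasi-analyticity. The lower bounds hold for all randomized protocols.

## 1 Introduction

In federated hyperparameter tuning and data reweighting, a small vector $x\in\mathbb R^p$ controls the training of a large shared model $y\in\mathbb R^q$. Federated bilevel optimization (FBO) seeks a stationary point of the resulting validation loss $\Phi(x)$.

Progress on FBO has mostly been measured in rounds. Single-loop methods such as SimFBO (Yang et al., 2023a) and ASFBO (ASFBO paper) update $x$, $y$ and an auxiliary vector $z\in\mathbb R^q$ together. They need $O(\epsilon^{-2})$ rounds under full participation, and each round carries $y$ and $z$. (Those papers require $\|\nabla\Phi\|^2\le\epsilon$ and so write $\epsilon^{-1}$. We use the unsquared norm.)

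Neither $y$ nor $z$ is part of the answer. How often must they be sent, and must they be sent at all? We show that the answer is determined by the smoothness of the losses. Table 1 summarizes the results.

**Table 1: Communication for $\|\nabla\Phi\|\le\epsilon$, with a fixed number of clients and $q\gg p$**

| Algorithm | Smoothness | Upper bound | Lower bound |
|---|---|---|---|
| SimFBO, ASFBO | order 3 | $O(q\epsilon^{-2})$ numbers | – |
| Accelerated methods† | order 3 | $\tilde O(q\epsilon^{-7/4})$ numbers | – |
| **This paper** | order $s$ | $O(q\epsilon^{-s/(s-1)})$ bits | $\Omega(q\epsilon^{-s/(s-1)})$ |
| **This paper** | Gevrey, $\sigma>1$ | $O(q\epsilon^{-1}\log^{\sigma-1}\frac1\epsilon)$ bits | $q\epsilon^{-1}\log^{\sigma-1-o(1)}\frac1\epsilon$ |
| **This paper** | $C^\infty$, not quasi-analytic | $q\epsilon^{-1-o(1)}$ bits | $\Omega(q/\epsilon)$ |
| **This paper** | quasi-analytic | $o(q)$ bits | – |

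†Yang et al. (2023b) and Chen et al. (2025), run with one exchange per oracle call. Earlier methods use cheap local oracles, whereas ours does not limit local computation. Section 5.2 gives the ranges of $p$, $q$ and $\epsilon$.

### 1.1 Main Contributions

- **Optimal bit complexity.** For each finite smoothness order, we give upper and lower bounds that match in $q$ and $\epsilon$ when $p$ and $q/p$ are large enough (Theorem 1).
- **An exact criterion for sending the model.** Among the infinitely smooth classes considered, FBO can be solved with $o(q)$ bits for every fixed $p$ and $\epsilon$ if and only if the class is quasi-analytic (Theorem 2). At this threshold the cost per coordinate of $y$ drops from at least order $1/\epsilon$ to zero.
- **AnSFBO.** One algorithm attains all the upper bounds. It occasionally shares a coarse approximation of $y$ and obtains all further accuracy from sketches. In the quasi-analytic case it uses only sketches from sampled, stateless clients, at a cost independent of the number of clients.
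- **A logistic example.** Client reweighting for logistic regression with sub-exponential feature distributions also costs $o(q)$ bits at fixed $p$ and $\epsilon$ (Corollary 1).

## 2 Related Works

**Federated bilevel optimization:** FedNest (Tarzanagh et al., 2022) and FBO-AggITD (Xiao & Ji, 2023) compute hypergradients through repeated aggregation. SimFBO, FedBiOAcc (Li et al., 2023) and ASFBO use a single loop, and Zhang et al. (2026) use only first-order information. He et al. (2024) compress the messages. We know of no earlier matching bit bounds for FBO, or of an algorithm for nonlinear lower levels whose total cost is $o(q)$.

**Lower bounds:** The exponent $s/(s-1)$ is the oracle complexity of smooth nonconvex minimization (Birgin et al., 2017; Carmon et al., 2020). An oracle bound does not show that each step costs $q$ bits when the iterates lie in $\mathbb R^p$. Bit lower bounds for convex optimization (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021) require the large vector as output.

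We use the lifting theorem of Göös, Pitassi and Watson (2020). Lifting was applied to local search by Babichenko et al. (2019). Our smooth selection of one unfinished coordinate is related to the progress indicators of Arjevani et al. (2023).

**Sublinear estimation:** Raz (1999) estimates a quadratic form at another player's vector with $O(\sqrt q)$ bits. Klartag and Regev (2011) proved a polynomial lower bound for this task, and Wang (2026) proved the matching one. Exponents $1-1/k$ for low-degree polynomials appear in query complexity (Aaronson & Ambainis, 2018) and statistics (Kong & Valiant, 2018). Lemma 2 applies this kind of variance calculation to trees of multilinear maps.

Lemma 1 is a uniform form of Carleman's (1926) summation of Taylor series. Nemirovski and Semenov (1973) showed that smoothness alone does not give polynomial approximation on a Hilbert ball. Lemma 4 uses the familiar device of quantizing gradient differences, as in Korhonen and Alistarh (2021).

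## 3 Preliminary

### 3.1 Federated Bilevel Optimization

Client $i\in\{1,\dots,n\}$ knows two functions $f_i,g_i$ on $\mathbb R^p\times\mathbb R^q$. With $F=\frac1n\sum_if_i$ and $G=\frac1n\sum_ig_i$, the problem is

$$\min_x\ \Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_yG(x,y).$$

The hypergradient is

$$\nabla\Phi=\nabla_xF-\nabla^2_{xy}G\,z^*,\qquad z^*=[\nabla^2_{yy}G]^{-1}\nabla_yF,$$

with all derivatives evaluated at $(x,y^*(x))$.

### 3.2 Communication Model

Clients write bits on a common board. The board and a shared random string determine who writes next, when the protocol stops, and its output. The cost is the worst-case number of bits written. Local computation and the number of rounds are unrestricted.

A server–client protocol can be run on the board at no greater cost. Conversely, a server can relay the board to the participating clients.

## 4 AnSFBO: Anchored Sketching for Federated Bilevel Optimization

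The algorithm keeps a public *anchor* $\tilde y$ near $y^*(x)$. Each client replaces its derivatives by polynomials around the anchor. The hypergradient then becomes a polynomial expression in the clients' data, and it can be estimated without transmitting any vector accurately. The constants $L$, $L_\Phi$ and $\Delta$ below are defined in Section 5.1.

### 4.1 Client-Side Polynomial Models

**Definition 1.** A problem has *$(R,\delta)$-models* if there are $D$ and $A$, independent of $n,p,q$, with the following property. For all $i,x,\tilde y$, each of the maps

$$v\mapsto\nabla f_i(x,\tilde y+v),\qquad v\mapsto\nabla(\nabla_yg_i)(x,\tilde y+v)$$

is within $\delta$, on $\|v\|\le R$, of a polynomial of degree at most $D$ whose multilinear coefficients have operator norm at most $A$.

Let $\hat f_x,\hat f_y,\hat H,\hat J$ be the client averages of the polynomials for $\nabla_xf_i,\nabla_yf_i,\nabla^2_{yy}g_i,\nabla^2_{xy}g_i$. Put

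$$\hat g(v)=\nabla_yG(x,\tilde y)+\int_0^1\hat H(tv)v\,dt .$$

Starting from $v_0=z_0=0$, consider the single-loop recursion

$$v_{t+1}=v_t-\tfrac1L\hat g(v_t),\qquad z_{t+1}=z_t-\tfrac1L\big(\hat H(v_t)z_t-\hat f_y(v_t)\big),\qquad h_t=\hat f_x(v_t)-\hat J(v_t)z_t. \tag{1}$$

This recursion is expanded symbolically and is never executed.

### 4.2 Sketched Aggregation

A *term* is a finite rooted tree. A node with $d\ge0$ children carries $d$-linear maps $\mathcal A_1,\dots,\mathcal A_n$, one known to each client. Its value is $\frac1n\sum_i\mathcal A_i(u_1,\dots,u_d)$, where $u_1,\dots,u_d$ are the values of its children. The root takes values in $\mathbb R^p$ and the other nodes in $\mathbb R^q$. By multilinearity, $h_t$ is a finite linear combination of terms.

Suppose all the maps have norm at most $A$. We estimate a term from the leaves upward. Given independent public estimates $\hat u_1,\dots,\hat u_d$ of the children, sample a client $i$ uniformly and set

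$$a=A\prod_l\|\hat u_l\|,\qquad w=\mathcal A_i(\hat u_1,\dots,\hat u_d)/a,$$

with $w=0$ if $a=0$. Thus $\|w\|\le1$. Take shared standard Gaussian vectors $\xi_r$ and independent standard Gaussian scalars $\xi_r'$, for $r=1,\dots,m$. The client sends

$$b_r=\operatorname{sign}\big(\langle\xi_r,w\rangle+\sqrt{1-\|w\|^2}\,\xi_r'\big),$$

and the public estimate of the node is

$$\hat u=\frac{a\sqrt{\pi/2}}{m}\sum_{r=1}^mb_r\xi_r. \tag{2}$$

### 4.3 Server-Side Update

Set $\eta=\min\{1,\epsilon/(2L_\Phi),R/(16L)\}$ and $I=\lfloor4\Delta/(\epsilon\eta)\rfloor+1$.

**Algorithm 1: AnSFBO**

1. Set $x=0$ and $\tilde y=0$. If $R\le1$, refresh the anchor as in Appendix A.3.
2. Repeat at most $I$ times:
   - Estimate (1) by averaging independent runs of (2), obtaining $\hat h$.
   - If $\|\hat h\|\le3\epsilon/4$, stop. Otherwise set $x\leftarrow x-\eta\hat h/\|\hat h\|$.
   - If $R\le1$ and $x$ is farther than $R/(8L)$ from the point of the last refresh, refresh the anchor.
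3. Output $x$.

Every participant can compute $x$ and $\tilde y$ from the board.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

Derivatives are taken jointly in $(x,y)$ and measured in operator norm. Fix $s\in\{2,3,\dots,\infty\}$, positive numbers $M_j$ for finite $j\le s$, and $\Delta>0$. Write $L=M_1$ and assume $L\ge5$. If $s=\infty$, assume also that $M_j/j!$ is log-convex.

**Assumption 1** (Strong convexity). $\nabla^2_{yy}g_i\succeq I$ for every $i$.

**Assumption 2** (Smoothness). For every finite $j$ with $1\le j\le s$, the derivatives of order $j-1$ of $f_i$ and of $\nabla_yg_i$ are $M_j$-Lipschitz.

**Assumption 3** (Initialization). $\|\nabla_yg_i(0,0)\|\le L$ and $\Phi(0)-\inf\Phi\le\Delta$.

Under these assumptions $y^*$ is $L$-Lipschitz, $\|y^*(0)\|\le L$ and $\|z^*\|\le L$. Moreover, $\nabla\Phi$ is $L_\Phi$-Lipschitz, with $L_\Phi$ depending only on $M_1,M_2$ (Ghadimi & Wang, 2018).

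The smoothness assumption of SimFBO and ASFBO implies Assumption 2 with $s=3$, and our hard instances satisfy it too. We do not impose their bound on gradient dissimilarity. Our algorithm does not need it, and our hard instances do not satisfy it.

**Definition 2.** $\mathsf B(n,p,q,\epsilon)$ is the least cost of a protocol that, on every problem satisfying Assumptions 1–3, outputs $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability at least $2/3$.

### 5.2 Convergence and Complexity Analysis

Throughout, $n\ge2$ and $\epsilon\le1$. The constants $c,C,\epsilon_0$ depend only on $s$, $M$ and $\Delta$. A subscript indicates further dependence.

**Theorem 1** (Finite smoothness). *Let $s<\infty$ and $\epsilon\le\epsilon_0$.*

1. *If $q\ge p\exp(C\log^3(1/\epsilon))$, then $\mathsf B\le Cnq\,\epsilon^{-s/(s-1)}$.*
2. *If $p\ge C\epsilon^{-2s/(s-1)}$ and $q\ge C\epsilon^{-4s/(s-1)}$, then $\mathsf B\ge cq\,\epsilon^{-s/(s-1)}$.*

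**Theorem 2** (Dichotomy). *Let $s=\infty$.*

1. *Suppose $\sum_jM_j/M_{j+1}=\infty$. For every $\epsilon$ there are $k_\epsilon$ and $C_\epsilon$ such that, for all $n$ and all $p\le q$,*
$$\mathsf B\le C_\epsilon\,q\,(p/q)^{1/k_\epsilon}.$$
*The protocol contacts at most $C_\epsilon$ uniformly sampled clients, so a bound of the same form holds for total uplink and downlink traffic.*
2. *Suppose $\sum_jM_j/M_{j+1}<\infty$. Then $\mathsf B\ge cq/\epsilon$ whenever $\epsilon\le\epsilon_0$, $p\ge C\epsilon^{-2}$ and $q\ge C\epsilon^{-4}$. Conversely, for every $p$ and $\gamma>0$,*
$$\limsup_{q\to\infty}\mathsf B/q\le C_\gamma n\,\epsilon^{-1-\gamma}\qquad(\epsilon\le\epsilon_\gamma).$$
3. *Suppose $M_j=L^j(j!)^\sigma$ with $\sigma>1$ (a Gevrey class). For every $p$ and $\epsilon\le\epsilon_0$,*
$$\limsup_{q\to\infty}\mathsf B/q\le Cn\,\epsilon^{-1}\log^{\sigma-1}(1/\epsilon).$$
*For $0<\gamma<\sigma-1$, $\epsilon\le\epsilon_\gamma$, $p\ge\epsilon^{-3}$ and $q\ge\epsilon^{-5}$,*
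$$\mathsf B\ge c_\gamma q\,\epsilon^{-1}\log^{\sigma-1-\gamma}(1/\epsilon).$$

Part 1 includes the analytic classes $M_j=L^jj!$. The next corollary follows from the same method. Its feature vectors, which absorb the labels, may have norm of order $\sqrt q$.

**Corollary 1** (Logistic reweighting). *Let $\ell(t)=\log(1+e^{-t})$ and*
$$g_i=w_i(x)\,\mathbb E_{a\sim P_i}\ell(\langle a,y\rangle)+\tfrac12\|y\|^2,\qquad f_i=\mathbb E_{a\sim P_i'}\ell(\langle a,y\rangle).$$
*Suppose $w_i$ takes values in $[0,1]$, with first and second derivatives bounded by $\varsigma$. Suppose also that $(\mathbb E|\langle a,v\rangle|^j)^{1/j}\le\varsigma j$ under every $P_i$ and $P_i'$, for all unit $v$ and $j\ge1$. Then the conclusion of Theorem 2(1) holds for these problems, with constants depending only on $\varsigma$ and $\epsilon$.*

Both theorems rest on one count. A descent path has length about $\Delta/\epsilon$. A new anchor, costing order $q$ bits, is needed only when the path leaves the ball on which the polynomial models are accurate. For quasi-analytic losses, one ball can contain the whole path. Appendix A proves the upper bounds. Appendix B constructs problems on which each such stretch of the path really costs $\Omega(q)$ bits.

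## 6 Conclusion

When the lower level is much larger than the upper level, smoothness determines the communication cost of FBO. The lower-level model must be paid for about $\epsilon^{-s/(s-1)}$ times at order $s$, at least order $1/\epsilon$ times in any non-quasi-analytic class, and less than once in a quasi-analytic class.

These are information-theoretic results. The constants in the sketching cost are large, and the proof gives no explicit $k_\epsilon$ in Theorem 2(1). We do not determine the optimal dependence on $n$ or the condition number, or the complexity under bounded gradient dissimilarity.

# Supplementary material

We use two published theorems.

**Denjoy–Carleman theorem** (Hörmander, 1983, Section 1.3). Let $(N_j)$ be positive and log-convex. Consider smooth functions on an interval with $|\phi^{(j)}|\le C^{j+1}N_j$ for some $C$ and all $j$. If $\sum N_j/N_{j+1}=\infty$, such a function vanishes identically whenever all its derivatives vanish at one point. If the sum converges, there are nonnegative such functions with integral one and arbitrarily small support.

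**Lifting theorem** (Göös, Pitassi and Watson, 2020). Let $\mathsf F$ be a partial Boolean function of $\nu$ bits. For each bit, give Alice a pointer in $\{1,\dots,\nu^{256}\}$ and Bob a binary table of that length. The bit is the table entry at the pointer. The public-coin bounded-error communication complexity of evaluating $\mathsf F$ is $\Omega(\mathsf R(\mathsf F)\log\nu)$. Here $\mathsf R$ is bounded-error randomized query complexity, and the implied constant is absolute.

## A Upper Bound Details

### A.1 Existence of Polynomial Models

For every finite $j$ with $1\le j\le s-1$, Taylor polynomials of degree $j-1$ give

$$(R,\ M_{j+1}R^j/j!)\text{-models}. \tag{3}$$

Quasi-analyticity gives models of every radius and accuracy.

**Lemma 1** (Uniform Taylor summation). *Let $(N_j)_{j\ge0}$ be positive and log-convex, with $\sum N_j/N_{j+1}=\infty$. For all $R,\delta>0$ there are $D$ and $w_0,\dots,w_D$, depending only on $N,R,\delta$, with the following property. Every smooth map $\Psi$ from $\mathbb R^q$ to a finite-dimensional normed space with $\|\nabla^j\Psi\|\le N_j$ for all $j$ satisfies*

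$$\Big\|\Psi(v)-\sum_{j\le D}w_j\nabla^j\Psi(0)[v,\dots,v]\Big\|\le\delta\qquad(\|v\|\le R).$$

*Proof.* Let $E$ be the space of $\phi\in C^\infty[0,1]$ for which

$$\|\phi\|_E=\sup_j\frac{\|\phi^{(j)}\|_\infty}{R^jN_j}$$

is finite. Let $E_D$ be the subspace on which $\phi^{(j)}(0)=0$ for all $j\le D$.

For some $D$, the functional $\phi\mapsto\phi(1)$ has norm at most $\delta$ on $E_D$. Otherwise, Arzelà–Ascoli would give $\phi\in E$ with zero Taylor series at $0$ and $|\phi(1)|\ge\delta$. This contradicts the Denjoy–Carleman theorem.

By Hahn–Banach, extend the functional from $E_D$ to $E$ with norm at most $\delta$. The difference between $\phi(1)$ and this extension vanishes on $E_D$, so it equals $\sum_{j\le D}w_j\phi^{(j)}(0)$ for some $w_j$. Apply this to $\phi(t)=\lambda(\Psi(tv))$ for each unit linear functional $\lambda$, noting that $\|\phi\|_E\le1$. ∎

### A.2 Properties of the Hypergradient Estimator

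**Lemma 2** (Sketch variance). *Let $p\le q$, $A\ge1$ and $m=\lceil q(p/q)^{1/k}\rceil$. For a term with at most $k$ nodes, the estimator (2) uses at most $km$ bits, is unbiased, and satisfies $\mathbb E\|\hat u\|^2\le2(3A^2)^k$.*

*Proof.* The argument of the sign in $b_r$ is standard Gaussian and has covariance $w$ with $\xi_r$. Hence $\mathbb E[b_r\xi_r]=\sqrt{2/\pi}\,w$. Also $\mathbb E[(b_r\xi_r)(b_r\xi_r)^\top]=I$. Conditionally on the children and the sampled client,

$$\mathbb E\hat u=aw,\qquad\mathbb E\hat u\hat u^\top\preceq a^2ww^\top+\frac{\pi a^2}{2m}I. \tag{4}$$

Independence and multilinearity now give unbiasedness.

Put $\Lambda=q/m\ge1$. We prove by induction that a subtree with $j$ nodes satisfies

$$\mathbb E\hat u\hat u^\top\preceq\Sigma+\nu I,\qquad\Sigma\succeq0,\qquad\operatorname{tr}\Sigma\le A^{2j},\qquad\theta:=A^{2j}+q\nu\le(3A^2\Lambda)^j.$$

Index the children by $l$, with subtree sizes $j_l$. The matrix $\mathbb E[a^2ww^\top]$ is multilinear and monotone in the children's second-moment matrices. Substitute $\Sigma_l+\nu_lI$ for each of them and expand.

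The summand containing only the $\Sigma_l$ has trace at most $A^2\prod_lA^{2j_l}=A^{2j}$. Take it as $\Sigma$.

Every other summand has $\nu_lI$ in some slot $l$. Write the matrices in the remaining slots as sums of rank-one matrices. With those slots fixed, $\mathcal A_i$ is a linear map $B$, and $BB^\top\preceq\|B\|^2I$. The summand is therefore at most $(A^2/q)I$ times the product of the traces of all its slot matrices. Together, these summands are at most

$$\frac{A^2}{q}\Big(\prod_l\theta_l-\prod_lA^{2j_l}\Big)I.$$

The last term of (4) contributes at most $\frac{\pi A^2\Lambda}{2q}\prod_l\theta_l\cdot I$. Consequently

$$\theta\le A^2\Big(1+\frac\pi2\Lambda\Big)\prod_l\theta_l\le3A^2\Lambda\prod_l\theta_l.$$

This completes the induction. Leaves are covered by empty products.

At the root, take the trace in $\mathbb R^p$ and use $\Lambda^k\le q/p$:

$$\mathbb E\|\hat u\|^2\le A^{2k}+\frac pq(3A^2\Lambda)^k\le2(3A^2)^k.\qquad∎$$

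**Lemma 3** (Model error). *Use $(R,\delta)$-models with $\delta\le1/4$, and suppose $\|\tilde y-y^*(x)\|\le R/4$. There is $C_1=C_1(M_1,M_2)\ge1$ such that*

$$\|h_t-\nabla\Phi(x)\|\le C_1(1+R)\big(\delta+(1-\tfrac1{2L})^t\big).$$

*Proof.* Put $v^*=y^*(x)-\tilde y$. On the ball of radius $R$, $\hat g(v)$ is within $\delta R$ of $\nabla_yG(x,\tilde y+v)$. An exact gradient step contracts by $1-1/L$. By induction,

$$\|v_t-v^*\|\le(1-1/L)^tR/4+\delta R\le R/2.$$

In particular, all $v_t$ stay in that ball.

Next, $\|I-\hat H(v_t)/L\|\le1-3/(4L)$, and

$$\|\hat H(v_t)z^*-\hat f_y(v_t)\|\le(L+1)(\delta+M_2\|v_t-v^*\|)=:r_t.$$

Thus $\|z_{t+1}-z^*\|\le(1-\frac3{4L})\|z_t-z^*\|+r_t/L$. Summing this recursion bounds $\|z_t-z^*\|$ by an expression of the claimed form. Finally,

$$\|h_t-\nabla\Phi(x)\|\le r_t+(L+\delta)\|z_t-z^*\|.\qquad∎$$

### A.3 Anchor Refresh

Along with $\tilde y$, keep public vectors $d_i$. Say that the anchor has *error $r$ at $x$* if

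$$\|\tilde y-y^*(x)\|\le r,\qquad\|d_i-\nabla_yg_i(x,\tilde y)\|\le r\quad\text{for all }i.$$

**Lemma 4** (Halving). *The error can be reduced from $r$ to $r/2$ with $Cnq$ bits, independently of $r$.*

*Proof.* Repeat the following $\lceil L\log4\rceil$ times. Each client sends a correction that brings $d_i$ within $r/4$ of its current gradient. Then set $\tilde y\leftarrow\tilde y-\frac1{Ln}\sum_id_i$. Finish with one more correction.

The distance to $y^*(x)$ obeys $e_{t+1}\le(1-1/L)e_t+r/(4L)$. It never exceeds $r$, and it ends below $r/2$. Every required correction therefore has norm at most $(1+2L)r$. An $r/4$-net of that ball has at most $(9+16L)^q$ points, so each correction takes $O(q\log L)$ bits. ∎

Initially $\tilde y=d_i=0$ has error $L$. The first refresh halves the error until it is at most $R/8$.

Between refreshes, $x$ stays within $R/(8L)$ of the last refresh point, so the error is at most $R/4$. When a refresh is triggered, $x$ has moved at most $3R/(16L)$ and the error is below $R/2$. Two halvings restore $R/8$.

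### A.4 Convergence Analysis of the Algorithm

**Proposition 1.** *Suppose Assumptions 1–3 hold, $p\le q$, and the problem has $(R,\delta)$-models with $\delta(1+R)\le\epsilon/(16C_1)$. There are $k$ and $C'$, independent of $n,p,q$, such that AnSFBO succeeds with probability at least $2/3$ at cost*

- *$Cnq/(\epsilon R)+C'q(p/q)^{1/k}$, if $R\le1$;*
- *$C'q(p/q)^{1/k}$, if $R\ge4L(2+4\Delta/\epsilon)$.*

*Proof.* The path of $x$ always has length at most $I\eta\le4\Delta/\epsilon+1$.

If $R\le1$, Appendix A.3 gives $\|\tilde y-y^*(x)\|\le R/4$ throughout. It uses $O(1+\log(1/R)+1/(\epsilon R))$ halvings, which cost $Cnq/(\epsilon R)$ bits. In the second case $\tilde y=0$, and $\|y^*(x)\|\le L(1+\|x\|)\le R/4$. In both cases $\|\nabla_yg_i(x,\tilde y)\|\le C/\epsilon$.

By Lemma 3, choose $t$ so that $\|h_t-\nabla\Phi(x)\|\le\epsilon/8$. Expand $h_t$ into terms. Their number, sizes, coefficients and node norms are bounded independently of $n,p,q$. Let $k$ be the largest size.

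By Lemma 2 and Chebyshev's inequality, a number of repetitions independent of $n,p,q$ estimates $h_t$ within $\epsilon/8$, except with probability $1/(3I)$. Hence, with probability at least $2/3$, all estimates satisfy $\|\hat h-\nabla\Phi(x)\|\le\epsilon/4$.

On this event, a point accepted by the stopping test is $\epsilon$-stationary. Every move decreases $\Phi$ by at least

$$\eta\epsilon/2-L_\Phi\eta^2/2\ge\eta\epsilon/4.$$

So the test accepts within $I$ iterations. ∎

**Proof of the upper bounds in Theorem 2.** For part 1, apply Lemma 1 with $N_j=M_{j+1}$, then use the second case of Proposition 1. Only $C_\epsilon$ node estimates are made, each by one sampled client. Forwarding the whole board to each of these clients changes the cost by a factor depending only on $\epsilon$ and the class.

For part 2, use (3) with a fixed $j\ge1/\gamma$ and $R=c_\gamma\epsilon^{1/j}$. The sketching cost is $o(q)$ as $q\to\infty$.

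For part 3, take $j=\lceil\log(1/\epsilon)\rceil$ and $R=e^{-2}j^{1-\sigma}/L$. Then

$$M_{j+1}R^j/j!\le L(j+1)^\sigma(LRj^{\sigma-1})^j\le L(j+1)^\sigma\epsilon^2.$$

This meets the accuracy condition of Proposition 1 for small $\epsilon$. ∎

**Proof of Theorem 1(1).** Use (3) with $j=s-1$ and $R=c\epsilon^{1/(s-1)}$. The anchors cost $Cnq\epsilon^{-s/(s-1)}$ bits. To bound the sketching cost explicitly, we discard large trees.

In (1), combine $I-\nabla^2_{yy}g_i(x,\tilde y)/L$ into one type of unary node. Its client average has norm at most $1-1/L$. The averaged leaf $-\nabla_yG(x,\tilde y)/L$ has norm at most $R$. The other node types are bounded in number and norm. With this convention, $v_t$ and $z_t$ are sums of all trees of the appropriate type and depth at most $t$.

Let $\lambda=1+1/(4L)$. Give a tree with $j$ nodes the weight $\lambda^j$ times the product of the norms of its averaged maps. Let $V_t$ and $Z_t$ be the total weights in $v_t$ and $z_t$. While $V_t\le1$,

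$$V_{t+1}\le\lambda\big(R+(1-1/L)V_t+CV_t^2\big),\qquad Z_{t+1}\le\lambda\big((1-1/L+CV_t)Z_t+C\big).$$

Since $\lambda(1-1/L)\le1-3/(4L)$, induction gives $V_t\le4LR$ and $Z_t\le C$ for small $R$. The total weight in $h_t$ is therefore bounded uniformly in $t$.

It follows that the trees with more than $k$ nodes contribute at most $C\lambda^{-k}$ to $h_t$. This is at most $\epsilon/16$ for some $k=O(\log(1/\epsilon))$.

At most $C^k$ trees remain, and their individual client maps have norm $O(1/\epsilon)$. Estimate their sum within $\epsilon/16$. By Lemma 2, all $I=\operatorname{poly}(1/\epsilon)$ iterations together cost at most

$$\exp\big(C\log^2(1/\epsilon)\big)\,q\,(p/q)^{1/k}.$$

This is at most $q$ under the stated condition on $q/p$. ∎

**Proof of Corollary 1.** Assumptions 1–3 hold with $s=2$ and constants depending on $\varsigma$. For the gap, use $\Phi\ge0$.

The functions $\ell'$ and $\ell''$ are bounded and Lipschitz. Convolve them with $\Omega\psi(\Omega\,\cdot)$, where $\psi$ is a Schwartz function with integral one and compactly supported Fourier transform. This changes them uniformly by $O(1/\Omega)$, and the smoothed functions have $j$-th derivatives bounded by $C(C\Omega)^j$.

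The maps in Definition 1 are built from $\mathbb E[\ell'(\langle a,y\rangle)a]$ and $\mathbb E[\ell''(\langle a,y\rangle)aa^\top]$. Smoothing changes them by $O(1/\Omega)$ in norm. By Hölder's inequality, their smoothed versions have $j$-th derivatives in $y$ bounded by

$$C(C\Omega)^j(\varsigma(j+2))^{j+2}\le C_\Omega^{j+1}j!.$$

Lemma 1 now gives $(R,\delta)$-models for all $R$ and $\delta$. Apply the second case of Proposition 1. ∎

## B Lower Bound Details

**Proposition 2.** *Let $N_j/j!$ be positive and log-convex, with $\sum N_j/N_{j+1}<\infty$. There is $C_N$ with the following property. Suppose $\rho>0$ satisfies*

$$C_N^j\epsilon\rho^{1-j}N_j\le M_j\ \ (2\le j\le s),\qquad C_N^2\epsilon\Delta\le\rho L^2,\qquad T:=\Big\lfloor\frac{\Delta}{C_N\epsilon\rho}\Big\rfloor\ge128. \tag{5}$$

*Then $\mathsf B\ge cqT$ for $p\ge3T^2$ and $q\ge CT^4$, where $c,C$ are absolute.*

The instance hides $T$ passwords in $T$ blocks of $x$, called registers. Testing one guess costs about $q/T$ bits, and there are about $T$ candidates per register. A hint reveals a password directly but costs about $q$ bits. All hints reuse one block of $y$, and a selector block of $x$ chooses which hint is active.

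### B.1 The Query Problem

Let $K$ be the power of two with $T\le K<2T$. Identify $\{1,\dots,K\}$ with $\mathbb F_2^{\log_2K}$.

Register $t$ has $K$ *hint bits* $\mathsf h_{t,a}$, which define its password

$$c_t=\sum_a\mathsf h_{t,a}\,a.$$

It also has $K$ *test bits*, promised to satisfy $\mathsf b_{t,c}=\mathbf 1[c=c_t]$. Let $\mathsf F$ be the parity of the first coordinates of $c_1,\dots,c_T$.

**Lemma 5.** $\mathsf R(\mathsf F)\ge TK/1000$.

*Proof.* Draw all hint bits uniformly. Every nonzero linear functional of $c_t$ involves exactly $K/2$ hint bits. Hence $c_t$ is uniform and independent of any set of fewer than $K/2$ hint bits.

Consider a deterministic decision tree making at most $TK/1000$ queries. Call a register *open* while it has received fewer than $K/100$ queries and none of its tests has returned $1$. Conditionally on the history, the registers are independent. The password of an open register is uniform over at least $0.99K$ candidates.

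At most $T/10$ registers receive $K/100$ queries. A test on an open register returns $1$ with probability at most $1/(0.99K)$, so the expected number closed by tests is at most $T/990$. By Markov's inequality, some register is open at the end with probability at least $0.998$.

In that event, either value of $\mathsf F$ has conditional probability at most $0.5/0.99$. The tree therefore succeeds with probability less than $0.51$. Averaging extends this to randomized algorithms. ∎

### B.2 Dimension-Free Smooth Functions

Call a map *tame* if $\|\nabla^j\Psi\|\le C^jN_j$ for all $j\ge1$, with $C$ depending only on $N$. We use the following facts.

- **Compositions of tame maps are tame.** Put $n_j=N_j/j!$. Log-convexity gives $n_kn_{j_1}\cdots n_{j_k}\le n_1^kn_{j_1+\cdots+j_k}$. Insert this into Faà di Bruno's formula. Products of a bounded number of bounded tame functions are tame for the same reason.
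- **Disjoint sums are uniformly tame.** This holds if, at every point, at most one summand has a nonzero value or derivative.
- **Separate blocks do not accumulate.** If uniformly tame functions $\Psi_t$ depend on disjoint blocks of variables, the vector $(\Psi_t)_t$ is tame. Their sum satisfies the tame bounds for $j\ge2$ and has gradient at most $C\sqrt T$. Indeed, $\sum_t\|v_t\|^j\le\|v\|^j$ for $j\ge2$, and the norm of a symmetric form on Euclidean space is attained on the diagonal.

By the Denjoy–Carleman theorem, mollifying a ramp gives a nondecreasing tame function $\omega$. We choose it to be $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\omega'\ge1$ on $[0.1,0.9]$. Define

$$\chi_{a,b}(v)=1-\omega\Big(\frac{\|v\|^2-a^2}{b^2-a^2}\Big),\qquad W(v)=\sqrt{1+\|v\|^2}.$$

For fixed $a<b$, both are tame in every dimension. The cutoff $\chi_{a,b}$ equals $1$ for $\|v\|\le a$ and $0$ for $\|v\|\ge b$. For $W$, use $\|\nabla^jW\|\le C^jj!$ when $j\ge1$.

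### B.3 The Hard Instance

Put $q_1=\lfloor q/(2K)\rfloor$ and $S=\lfloor e^{q_1/8}\rfloor$. Suppose Alice holds a pointer in $\{1,\dots,S\}$ for each input bit of $\mathsf F$, and Bob holds the corresponding binary tables.

Split the variables as follows, leaving any extra coordinates unused:

$$x=(x_0,x_1,\dots,x_T)\in\mathbb R^T\times(\mathbb R^K)^T,\qquad y=(y_0,y_1,\dots,y_T)\in\mathbb R^{Kq_1}\times(\mathbb R^{q_1})^T.$$

The block $x_0$ is the selector. Standard basis vectors are denoted by $e_t$ and $e_c$.

**Codebooks.** The unit sphere in $\mathbb R^d$ contains a $1$-separated set of at least $e^{d/8}$ points, because a cap of radius $1$ has measure at most $e^{-d/8}$. Using shared randomness, take independently and uniformly rotated copies of such sets:

- for each test $(t,c)$, a codebook $\{u_{t,c,j}:j\le S\}\subset\mathbb R^{q_1}$;
- for each register $t$, a hint codebook $\{u'_{t,J}:J\in\{1,\dots,S\}^K\}\subset\mathbb R^{Kq_1}$.

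**Alice's matrix.** Let $Q=\operatorname{diag}(Q_0,Q_1,\dots,Q_T)$. Column $c$ of $Q_t$, for $t\ge1$, is the codeword selected by her pointer for test $(t,c)$. Column $t$ of $Q_0$ is the codeword selected by her $K$ hint pointers for register $t$.

For fixed pointers, these columns are independent uniform unit vectors. Hence

$$\mathbb E\sum_t\|Q_t^\top Q_t-I\|_{\rm F}^2\le8K^4/q.$$

For $q\ge CT^4$, it follows that $\|Q\|\le2$ with probability at least $0.99$. Assume this event until Appendix B.5.

**Bob's function.** Write $\mathsf b_{t,c}(j)$ for entry $j$ of a test table. Write $c_t(J)$ for the password obtained by reading the $K$ hint tables at the tuple $J$. Define

$$Z_{t,c}=\sum_j\mathsf b_{t,c}(j)\,\chi_{1/4,1/3}(y_t-u_{t,c,j}),$$

$$\alpha_t=\sum_cZ_{t,c}\,\chi_{1/16,3/32}(x_t-e_c),\qquad\beta_t=\sum_cZ_{t,c}\,\chi_{1/32,1/8}(x_t-e_c).$$

The function $\alpha_t$ indicates a correct register, and $-\beta_t$ is a well that holds it in place. To select the first incorrect register, put

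$$\varphi_t=\omega\big(2(1-\alpha_t)^2-1\big)\Big[1-\omega\Big(2\sum_{l<t}(1-\alpha_l)^2\Big)\Big].$$

The hint is

$$\mathcal H=\sum_{t,J}\chi_{1/16,1/8}(x_0-e_t)\,\chi_{1/4,1/3}(y_0-u'_{t,J})\big[W(x_t-e_{c_t(J)})-W(x_t)\big].$$

With constants $a_1,a_2$ chosen below, Bob's function is

$$\tilde f(x,y)=\sum_{t=1}^T\big[W(x_t)-a_2\beta_t\big]+a_1W(x_0-\varphi)+\mathcal H. \tag{6}$$

**Smoothness.** The sums defining $\alpha_t$, $\beta_t$ and $\mathcal H$ have separated supports, and the bracket in $\mathcal H$ is bounded by $1$. So these functions are tame, as is the vector $\alpha$.

As a function of $\alpha$, each $\varphi_t$ is a product of two bounded tame functions. It can have a nonzero value or derivative only where

$$(1-\alpha_t)^2>\tfrac12\quad\text{and}\quad\sum_{l<t}(1-\alpha_l)^2<\tfrac12.$$

These regions are disjoint for distinct $t$, so $\varphi$ is tame. Therefore, for arbitrary tables,

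$$\|\nabla\tilde f\|\le C\sqrt T,\qquad\|\nabla^j\tilde f\|\le C^jN_j\quad(j\ge2), \tag{7}$$

where $C$ depends only on $N,a_1,a_2$.

### B.4 Stationary Points Reveal Every Password

Let $\tilde\Phi(x)=\tilde f(x,Qx)$. If $\|x_t-e_c\|\le1/8$, then $Q_tx_t$ is within $1/4$ of Alice's codeword. It is at least $3/4$ from every other word in that codebook. The same holds for the selector.

Under the promise on the test bits, and on $y=Qx$, we thus have

$$\alpha_t=\chi_{1/16,3/32}(x_t-e_{c_t}),\qquad\beta_t=\chi_{1/32,1/8}(x_t-e_{c_t}),$$

$$\mathcal H=\sum_t\chi_{1/16,1/8}(x_0-e_t)\big[W(x_t-e_{c_t})-W(x_t)\big].$$

Every summand of (6) is bounded below by a constant and is bounded at $x=0$. Hence

$$\tilde\Phi(0)-\inf\tilde\Phi\le CT. \tag{8}$$

**Lemma 6.** *There are $a_1,a_2$, depending only on $N$, such that $\|\nabla\tilde\Phi(x)\|\le1/20$ implies $\|x_t-e_{c_t}\|<1/16$ for every $t$.*

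*Proof.* We use $\|\nabla W(v)\|>1/17$ for $\|v\|\ge1/16$. Choose $a_1$ so that

$$a_1/17>1+\sup\|\nabla\chi_{1/16,1/8}\|.$$

The terms of $\tilde\Phi$ other than $-a_2\beta_t$ have $x_t$-gradient of norm at most $3+Ca_1$, where $C$ does not depend on $a_1,a_2$. Choose $a_2$ with $8a_2>4+Ca_1$. Now suppose $\|\nabla\tilde\Phi(x)\|\le1/20$.

*Step 1: no register is in transition.* On the annulus $1/16\le\|x_t-e_{c_t}\|\le3/32$, the argument of $\omega$ in $\beta_t$ lies in $[0.2,0.54]$. Hence $\|\nabla\beta_t\|\ge8$ there. By the choice of $a_2$, no register lies in this annulus. Every $\alpha_t$ is therefore locally constant and equals $0$ or $1$.

*Step 2: the selector is at the first incorrect register.* Suppose some $\alpha_t$ is $0$, and take the first such $t$. Then $\varphi=e_t$ near $x$, so

$$\nabla_{x_0}\tilde\Phi=a_1\nabla W(x_0-e_t)+\nabla_{x_0}\mathcal H.$$

The choice of $a_1$ forces $\|x_0-e_t\|<1/16$.

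*Step 3: that register has a large gradient.* Near $x$, we now have $\mathcal H=W(x_t-e_{c_t})-W(x_t)$. With $v=x_t-e_{c_t}$,

$$\nabla_{x_t}\tilde\Phi=\nabla W(v)-a_2\nabla\chi_{1/32,1/8}(v).$$

Both $\nabla W(v)$ and $-a_2\nabla\chi_{1/32,1/8}(v)$ are nonnegative multiples of $v$. Since $\|v\|>3/32$, their sum has norm greater than $1/17$, a contradiction.

Thus every $\alpha_t$ equals $1$. Together with Step 1, this proves the lemma. ∎

### B.5 Proof of the Lower Bounds

**Proof of Proposition 2.** Alice simulates $n_1=\lceil n/2\rceil$ clients, each with

$$f_i=0,\qquad g_i=\tfrac12\big\|y-\tfrac n{n_1}Qx\big\|^2.$$

Bob simulates the remaining $n_2$ clients, each with

$$f_i=\tfrac n{n_2}\,20\epsilon\rho\,\tilde f(x/\rho,y/\rho),\qquad g_i=\tfrac12\|y\|^2.$$

Then $y^*(x)=Qx$ and $\Phi(x)=20\epsilon\rho\,\tilde\Phi(x/\rho)$.

We check the assumptions. Each $g_i$ is $1$-strongly convex in $y$. Its gradient $\nabla_yg_i$ is linear and $\sqrt{17}$-Lipschitz, and $\sqrt{17}<L$. Since $n/n_2\le3$, (7) gives

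$$\|\nabla f_i\|\le60C\epsilon\sqrt T,\qquad\|\nabla^jf_i\|\le60C^j\epsilon\rho^{1-j}N_j\quad(j\ge2).$$

By (8), the initial gap is at most $20C\epsilon\rho T$. For $C_N$ large enough, (5) therefore implies Assumptions 1–3.

An $\epsilon$-stationary point of $\Phi$ reveals every password by Lemma 6, and so determines $\mathsf F$. Alice and Bob can simulate any protocol for FBO, stopping at its bit budget. They then compute $\mathsf F$ with probability at least $2/3-0.01$, where the loss accounts for $\|Q\|>2$. A constant number of repetitions restores success probability $2/3$.

Put $\nu=\lfloor S^{1/256}\rfloor$. For $q\ge CT^4$, we have $\nu\ge2TK$ and $\log\nu=\Omega(q/K)$. Pad $\mathsf F$ with ignored variables to a function of $\nu$ bits, and use only the first $\nu^{256}\le S$ pointer values. The lifting theorem and Lemma 5 give

$$\mathsf B=\Omega(TK\log\nu)=\Omega(Tq).\qquad∎$$

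**Proof of Theorem 1(2).** Take $N_j=(j!)^2$ and $\rho=C_*\epsilon^{1/(s-1)}$ with $C_*\ge1$. For $2\le j\le s$ we have $\epsilon\rho^{1-j}\le1/C_*$. Thus (5) holds for large $C_*$ and small $\epsilon$, with $T=\Theta(\epsilon^{-s/(s-1)})$. ∎

**Proof of the lower bounds in Theorem 2.** For part 2, take $N=M$ and $\rho=C_N$. Then (5) holds for small $\epsilon$, with $T=\Theta(1/\epsilon)$.

For part 3, take $N_j=(j!)^{1+\gamma}$ and set

$$a=\sigma-1-\gamma,\qquad u=\frac{\log(1/\epsilon)}{a},\qquad\rho=\frac{C_N}{L}\,u^{-a}.$$

For every $j$,

$$\frac{C_N^j\epsilon\rho^{1-j}N_j}{M_j}=\epsilon\rho\Big(\frac{u^j}{j!}\Big)^a\le\epsilon\rho\,e^{au}=\rho.$$

For small $\epsilon$ we have $\rho\le1$, and the other conditions in (5) hold. Here $T=\Theta(\epsilon^{-1}\log^{a}(1/\epsilon))$, so $3T^2\le\epsilon^{-3}$ and $CT^4\le\epsilon^{-5}$. Proposition 2 completes the proof. ∎
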